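# High-dimensional Analysis of Synthetic Data under Arbitrary Mean Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Rezaei, Kovačević, Locatello and Mondelli showed that, when real and synthetic data are pooled in high-dimensional ridgeless regression, the limiting test error does not depend on the means of the two distributions. Their result requires a single class, a number of real samples proportional to the dimension and, for over-parameterized models, a random signal. We remove all three restrictions. Every sample may have its own mean and covariance, and nothing is assumed about the norm or rank of the matrix of means. We obtain deterministic equivalents in both regimes, with errors uniform in the means. The relative error is $n^{-1/2}$ for the under-parameterized risk and $n_t^{-1/2}$ for the over-parameterized bias, where $n_t$ of the $n$ samples are real. Both rates are optimal. The formulas show that the means are irrelevant under much weaker conditions than previously known. They also quantify three ways in which the means matter at leading order: few real samples, many classes, and alignment with the signal.

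## 1 Introduction

Synthetic data are most attractive when real data are scarce, and a generator rarely reproduces the real distribution exactly. To select generated samples, one needs to know which discrepancies are harmful. Rezaei et al. [1] studied this problem for linear models. Their main results (Theorems 1 and 3 there) give deterministic equivalents of the test error that involve the real and synthetic covariances but neither mean. They also found that the means reappear when there are no real samples.

These results treat one class, with two means of norm of order $\sqrt p$ at a fixed angle, where $p$ is the dimension. Both sample sizes are proportional to $p$, and in the under-parameterized case each exceeds $p$. In the over-parameterized case, the covariances commute and the signal is uniform on a sphere. Mixtures of several classes are left open. This leads to the following question:

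> *What is the test error for an arbitrary configuration of means, and when can the means be ignored?* (Q)

**Formalization of the problem.** We keep the linear label model, the estimator and the moment condition of [1]. Sample $i$ now has its own mean $\mu_i$ and covariance $\Sigma_i$. This covers any number of classes and generators, and any number $n_t$ of real samples.

**Main contributions.**

- We give deterministic equivalents of the risk in the under-parameterized regime (Theorem 1) and the over-parameterized regime (Theorem 2). They hold for all means and every deterministic signal. The rates for the under-parameterized risk and for the bias cannot be improved (Proposition 2).
- For the two-source model of [1], we obtain explicit formulas. Corollary 1 covers every $n_t\ge0$ and contains both Theorem 1 and Proposition 1 of [1]. Corollary 2 shows that a mean shift can remove the entire bias of a deterministic signal.
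- For an isotropic signal, we show that the means change the risk by $O(r/n+K/n_t)$. Here $r$ is the rank of all the means and $K$ is the rank of the real ones (Theorem 3). Thus the conclusion of [1] needs only $n_t\to\infty$. When the number of classes is proportional to $p$, a mean shift can either help or hurt (Proposition 1).

## 2 Related work

**On the theoretical side**, the risk of ridgeless regression in the proportional regime was computed in [2]. Pooling of two centered sources was analyzed for $n>p$ in [3] and for $n<p$ in [4]. The December 2026 version of [4] already allows non-commuting covariances and a deterministic signal, so for centered data we do not claim these extensions. Recent work also treats weighted ridge regression with a fixed number of centered sources [5], a fixed number of commuting domains [6], and pooling versus ensembling [7]. Low-rank data with noisy inputs are studied in [8]. The closest result on pooled ridgeless regression with non-centered sources that we know of remains [1].

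Our fixed-point equation is the zero-regularization form of a known system for noncentral random matrices [9, 10, 11]. In particular, Zhuang et al. [11] allow sample-dependent covariances. They prove convergence of a single resolvent at a non-zero spectral parameter, assuming that the normalized mean matrix has bounded norm. That norm is already of order $\sqrt p$ in [1]. Large means are handled under Lipschitz concentration in [12], and self-consistent equations insensitive to the expectation are derived for Wigner-type matrices in [13]. Our technical contribution is an estimate for a product of two resolvents at zero regularization (Proposition 3). It is uniform in the means and precise enough for unbounded test second moments.

Several ingredients of the proof are borrowed. Block linearization is standard [15]. The comparison with a reference built from expectations follows [10], and solving such equations by contraction goes back to [14]. Invertibility is deduced from theorems of Brailovskaya and van Handel [16] and Tikhomirov [17].

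**On the practical side**, generated images are often filtered by their distance to a class center or a text embedding [18, 19], whereas [1] proposes matching covariances. The present paper is purely theoretical. It identifies conditions under which the linear model supports discarding the information in the means.

## 3 Preliminaries

**Data model.** The rows of $X\in\mathbb R^{n\times p}$ and the labels are
$$x_i=\mu_i+\Sigma_i^{1/2}z_i,\qquad y=X\beta+\varepsilon .$$
The noise is independent of $X$, with mean zero and covariance $\sigma^2I_n$. The first $n_t$ samples are real, and the other $n_s=n-n_t$ are synthetic. The normalized mean matrix is $A=n^{-1/2}[\mu_1,\dots,\mu_n]^\top$. In the *two-source model* of [1], $(\mu_i,\Sigma_i)$ equals $(\mu_t,\Sigma_t)$ for real samples and $(\mu_s,\Sigma_s)$ for synthetic ones.

**Assumptions.** Fix $\tau\in(0,1)$ and $\psi>4$. The entries $z_{ij}$ are independent, with mean zero, variance one and $\mathbb E|z_{ij}|^\psi\le\tau^{-1}$. Moreover,
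$$\tau I\preceq\Sigma_i\preceq\tau^{-1}I,\qquad \tau\le n/p\le\tau^{-1},\qquad |n/p-1|\ge\tau .$$
The means and $\beta$ are deterministic and arbitrary, unless stated otherwise.

Constants $c,C>0$ depend only on $\tau$ and $\psi$, and we take $n\ge C$. We write $Y=O_P(a)$ if $\mathbb P(|Y|>ta)\le C/t+Cn^{1-\psi/4}$ for all $t>0$. All error bounds are therefore uniform in $A$, $\beta$ and $n_t$.

**Risk and estimator.** Let $\hat\beta=X^+y$, and let $\Pi$ project onto $\ker X$. For a test point with second-moment matrix $S$, the excess risk is
$$R_X=\mathbb E\big[\|\hat\beta-\beta\|_S^2\mid X\big]=B_X+V_X,\qquad B_X=\beta^\top\Pi S\Pi\beta,\qquad V_X=\sigma^2\operatorname{Tr}[(X^\top X)^+S].$$
Testing on the real distribution corresponds to
$$S=S_t:=\frac1{n_t}\sum_{i\le n_t}(\Sigma_i+\mu_i\mu_i^\top).$$
In the two-source model we put $S_t=\Sigma_t+\mu_t\mu_t^\top$, also when $n_t=0$, and $S_s=\Sigma_s+\mu_s\mu_s^\top$.

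**The deterministic system.** We work on $\mathbb R^n\oplus\mathbb R^p$, and pad with zeros any vector or matrix that lives on one block. Thus $I_n$ and $e_1,\dots,e_n$ belong to the first block, while $I_p,\Sigma_i,S,\beta$ belong to the second. Let $P_0=I_n$ if $n>p$, and $P_0=I_p$ if $n<p$. For $P=D\oplus W$ with $D$ diagonal, define
$$H(P,A)=\begin{bmatrix}-D&A\\A^\top&W\end{bmatrix},\qquad \mathcal S(Y)=\frac1n\sum_{i=1}^n\Big(\operatorname{Tr}(\Sigma_iY)\,e_ie_i^\top+Y_{ii}\Sigma_i\Big),$$
and, if $P\succ0$,
$$\Gamma(P)=(D+AW^{-1}A^\top)^{-1}\oplus(W+A^\top D^{-1}A)^{-1}.$$
By Lemma 1 in Appendix A.1, there is a unique $\bar P\succ0$ such that
$$\bar P=P_0+\mathcal S(\Gamma(\bar P)).\tag{1}$$
Let $G$ be the second block of $\Gamma(\bar P)$, and let $\bar T=H(\bar P,A)^{-1}$. For symmetric $Y$, let $\mathcal Q(Y)$ be the unique solution $Q$ of the linear equation
$$Q=\bar T\,\big(Y+\mathcal S(Q)\big)\,\bar T.\tag{2}$$

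## 4 Theoretical results

We treat the two regimes in turn and then return to data selection. Complete proofs are in Appendix A.

### 4.1 Under-parameterized regime

**Theorem 1.** *Let $n>p$. For all means and every $S\succeq0$,*
$$R_X=\frac{\sigma^2}{n}\operatorname{Tr}(SG)\,\big(1+O_P(n^{-1/2})\big).$$

*Proof sketch.* The risk is a quadratic expression in $T=H(P_0,X/\sqrt n)^{-1}$. Since the means need not have low rank, we keep them inside $\bar T$ and write $T=\bar T+\bar TM\bar T$. The matrix $M$ is bounded whatever the size of $A$. We estimate it by removing the noise of one sample at a time while leaving its mean in place. The outer factors $\bar T$ make the error relative. ∎

The theorem describes two situations that lie outside the scope of [1].

**(a) Few real samples.** In the two-source model, let $\alpha_1,\alpha_2\ge0$ be the unique solution of
$$\alpha_1=\frac{n_s}{n+\operatorname{Tr}(\Sigma_sW^{-1})},\qquad \alpha_2=\frac{n_t}{n+\operatorname{Tr}(\Sigma_tW^{-1})},\qquad W=\alpha_1\Sigma_s+\alpha_2\Sigma_t\succ0 .$$
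These are the coefficients of [1, 3]. Set
$$\delta=\frac1n\operatorname{Tr}(\Sigma_tW^{-1}),\qquad \Delta=\frac1n\,\mu_t^\top\big(W+\alpha_1\mu_s\mu_s^\top\big)^{-1}\mu_t .$$

**Corollary 1.** *In the two-source model with $n>p$ and $S=S_t$, for every $0\le n_t\le n$,*
$$R_X=\sigma^2\Big(\delta+\frac{(1+\delta)\Delta}{1+\delta+n_t\Delta}\Big)\big(1+O_P(n^{-1/2})\big).$$

The term $\sigma^2\delta$ is the equivalent in Theorem 1 of [1]. For $n_t=0$ and means of norm of order $\sqrt p$, the formula gives Proposition 1 of [1]. In between, the means contribute a term of exact order $\sigma^2\min\{\Delta,1/n_t\}$. The transition therefore occurs at a *bounded* number of real samples, and the fraction $n_t/n$ may vanish.

**(b) Many classes.** Let $\Sigma_i=I$, and split both datasets evenly among $K\le p/2$ classes. Call the means *matched* if the $K$ real class means are linearly independent and the synthetic ones equal them. Call them *shifted* if all $2K$ class means are linearly independent.

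**Proposition 1.** *Multiply all means by $L$. As $L\to\infty$,*
$$1+\frac1n\operatorname{Tr}(S_tG)\longrightarrow\begin{cases}\dfrac{n-K}{n-p}\Big(1+\dfrac Kn\Big)&\text{for matched means},\\[2ex] \dfrac{n-2K}{n-p}\Big(1+\dfrac K{n_t}\Big)&\text{for shifted means}.\end{cases}$$

For example, take $n=2p$, $K=p/4$ and $\sigma=1$. The mean-free formula predicts risk $1$, and matched means give $31/32$. Shifted means give $2$ if $n_t=K$, but $7/8$ if $n_t=4K$. So the mean shift acts at leading order, with either sign.

### 4.2 Over-parameterized regime

**Theorem 2.** *Let $n<p$ and $S\succeq\tau I_p$. Define*
$$\mathcal V=\frac{\sigma^2}n\operatorname{Tr}[I_n\mathcal Q(S)],\qquad \mathcal B=\beta^\top\mathcal Q(S)\beta,\qquad \tilde S=G^{1/2}SG^{1/2}.$$
*For all means and every $\beta$,*
$$V_X=\mathcal V+O_P\Big(\frac{\sigma^2\operatorname{Tr}\tilde S}{n^{3/2}}\Big),\qquad B_X=\mathcal B\,\Big(1+O_P\Big(\sqrt{\|\tilde S\|/n}+\|\tilde S\|_F/n\Big)\Big).$$
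*In particular, if $n_t\ge1$ and $S=S_t$, then*
$$V_X=\mathcal V+O_P(\sigma^2n^{-1/2}),\qquad B_X=\mathcal B\,\big(1+O_P(n_t^{-1/2})\big).$$

*Proof sketch.* The matrix $S_t$ may have many arbitrarily large eigenvalues, so an error proportional to $\|S_t\|$ would be useless. We write $T\beta=\bar T(\beta-g)$ and show that quadratic forms in $g$ concentrate at the same scale as for a Gaussian vector. Equation (2) is chosen so that the expectation of the relevant quadratic form cancels. ∎

**Proposition 2.** *Even for Gaussian data with $\Sigma_i=I$, no deterministic quantity achieves, uniformly over the respective settings, relative error $o(n^{-1/2})$ in probability for $R_X$ in Theorem 1, or $o(n_t^{-1/2})$ for $B_X$ in Theorem 2 with $S=S_t$.*

In particular, for bounded $n_t$ the bias has no deterministic equivalent in general, so the condition $n_t\to\infty$ is necessary.

We now specialize to two sources. Let $b_1,b_2>0$ and $b_3,b_4$ be the unique solution of
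$$\begin{aligned}b_1\operatorname{Tr}(\Sigma_sG^\circ)&=n_s,& b_3\operatorname{Tr}(\Sigma_sG^\circ)&=b_1\operatorname{Tr}(\Sigma_sF),\\ b_2\operatorname{Tr}(\Sigma_tG^\circ)&=n_t,& b_4\operatorname{Tr}(\Sigma_tG^\circ)&=b_2\operatorname{Tr}(\Sigma_tF),\end{aligned}\tag{3}$$
where $G^\circ=(I+b_1\Sigma_s+b_2\Sigma_t)^{-1}$ and $F=G^\circ\big(b_3\Sigma_s+(1+b_4)\Sigma_t\big)G^\circ$. For commuting covariances, these are the coefficients $b_i$ of [1].

**Corollary 2.** *In the two-source model with $n<p$, $n_s,n_t\ge1$ and $S=S_t$, let $G_*=(I+b_1S_s+b_2S_t)^{-1}$. Then*
$$V_X=\sigma^2(b_3+b_4)+O_P\big(\sigma^2(n^{-1/2}+n_t^{-1})\big),$$
$$B_X=\beta^\top G_*\big(b_3S_s+(1+b_4)S_t\big)G_*\beta\;\big(1+O_P(n_t^{-1/2})\big).$$

The coefficients are computed from the covariances, but the bias is evaluated at the *second moments*. For instance, if $\Sigma_s=\Sigma_t=I$, $\mu_t\perp\beta$ and $\mu_s\parallel\beta$, the equivalent of the bias is
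$$\frac{(p-n)\|\beta\|^2}{p+n_s\|\mu_s\|^2}.$$
It falls from $(1-n/p)\|\beta\|^2$ to zero as $\mu_s$ grows. Hence the mean-independence in Theorem 3 of [1] does not extend to deterministic signals.

### 4.3 Synthetic data selection

Let $r=\operatorname{rank}A$, and let $K$ be the dimension of the span of the real means. Let $\mathcal R^\circ$ be the equivalent of $R_X$ given by Theorem 1 or 2 when all training and test means are set to zero.

**Theorem 3.** *Let $n_t\ge1$ and $S=S_t$. If $n<p$, let $\beta$ be uniform on a sphere and independent of $(X,\varepsilon)$. Then*
$$R_X=\mathcal R^\circ+O_P\Big(\big(\sigma^2+\mathbf 1_{n<p}\|\beta\|^2\big)\Big(\frac1{\sqrt n}+\frac rn+\frac K{n_t}\Big)\Big).$$

Theorems 1 and 3 of [1] fall under the case $r\le2$, $K\le1$, $n_t\asymp p$. The optimality of covariance matching proved in [1] extends accordingly, even when each synthetic sample may have a different covariance.

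**Corollary 3.** *Let $n>p$, $S=S_t$, $r=o(n)$ and $K=o(n_t)$. Suppose that all real samples have covariance $\Sigma_t$, and that $\operatorname{Tr}(\Sigma_t^{-1}\Sigma_i)\le p$ for every synthetic sample. Then $R_X\ge\sigma^2\big(p/(n-p)-o_P(1)\big)$. Equality is attained by $\Sigma_i=\Sigma_t$, whatever the means.*

## 5 Conclusion

The risk of pooled ridgeless regression has a deterministic description that is uniform over all configurations of means. The means can be ignored when their rank is small compared with $n$, the rank of the real means is small compared with $n_t$, and, for $n<p$, the signal is isotropic. Outside this range, the formulas quantify their effect. We have kept a shared linear label model, well-conditioned covariances and a fixed distance from the interpolation threshold. The results do not address classification error or deep networks.

## A Proofs of the theoretical results

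**Additional notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The $\min(n,p)$-th singular value is $s_{\min}$. A matrix $P$ is *regular* if $cI\preceq P\preceq CI$. An event is *overwhelming* if its complement has probability at most $C_mn^{-m}$ for every $m$. Expectation over $z_i$ alone is $\mathbb E_i$.

The map $\mathcal S$ preserves order, is self-adjoint for the trace inner product, and depends only on the diagonal blocks of its argument. It satisfies
$$\|\mathcal S(Y)\|\le C\|Y\|_*/n\le C\|Y\|.\tag{4}$$

### A.1 The deterministic system

For $P\succ0$, let $T_P=H(P,A)^{-1}$, $\Phi(P)=P_0+\mathcal S(\Gamma(P))$ and $\mathcal L_P(Y)=\mathcal S(T_PYT_P)$. Write $\Gamma(P)=\Gamma_1\oplus\Gamma_2$. The diagonal blocks of $T_P$ are $-\Gamma_1$ and $\Gamma_2$.

With $E=(-I_n)\oplus I_p$, we have $EH(P,A)+H(P,A)E=2P$. Multiplying by $T_P$ on both sides gives
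$$T_PPT_P=\Gamma(P)\preceq P^{-1}.\tag{5}$$
Hence $\Phi(P)=P_0+\mathcal L_P(P)$. For regular $P$, it also follows that $T_P^2\preceq C\Gamma(P)$ and $\|T_P\|\le C$, whatever $A$ is.

**Lemma 1.**

1. *Equation (1) has a unique solution $\bar P\succ0$, and it is regular. If $n>p$, then $\operatorname{Tr}\Gamma_1=n-p$ at $\bar P$.*
2. *For regular $P$, we have $\|P-\bar P\|\le C\|\Phi(P)-P\|$.*
3. *Let $\mathcal L=\mathcal L_{\bar P}$. On symmetric matrices with the operator norm, $(1-\mathcal L)^{-1}=\sum_{k\ge0}\mathcal L^k$ has norm at most $C$. The unique solution of (2) is $\mathcal Q(Y)=\bar T[(1-\mathcal L)^{-1}Y]\bar T$. The map $\mathcal Q$ is self-adjoint and preserves order. Finally, $(1-\mathcal L)^{-1}P_0=\bar P$ and $\mathcal Q(P_0)=\Gamma(\bar P)$.*

*Proof.* **Existence and regularity.** Let $P\succ0$ solve $P=\Phi(P)+\eta I$, with $\eta\in[0,1]$. The singular value decomposition of $D^{-1/2}AW^{-1/2}$ gives $\operatorname{Tr}(D\Gamma_1)-\operatorname{Tr}(W\Gamma_2)=n-p$. When we substitute the equation for $D$ and $W$, the terms coming from $\mathcal S$ cancel.

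If $n>p$, this yields $(1+\eta)\operatorname{Tr}\Gamma_1-\eta\operatorname{Tr}\Gamma_2=n-p$. Also $\Gamma_1\preceq D^{-1}\preceq I$. Thus $\operatorname{Tr}\Gamma_1\asymp n$, so $W$ is regular. Then $\Gamma_2\preceq CI$, so $D$ is regular.

If $n<p$, we get $(1+\eta)\operatorname{Tr}\Gamma_2-\eta\operatorname{Tr}\Gamma_1=p-n$ and $\Gamma_2\preceq I$. In the same way, first $D$ and then $W$ are regular.

For $\eta>0$, Brouwer's theorem gives a solution in $\{\eta I\preceq P\preceq C\eta^{-1}I\}$. The bounds above do not depend on $\eta$, so a limit point as $\eta\to0$ solves (1).

**Contraction.** Let $P$ be regular. If $n>p$, then $\Gamma_1-D^{-1}$ has rank at most $p$, so $\Gamma_1$ has at least $n-p$ eigenvalues above $c$. If $n<p$, then $\Gamma_2$ has at least $p-n$ such eigenvalues. In both cases,
$$\Phi(P)\text{ is regular},\qquad P_0+\mathcal L_P(P_0)\succeq cI.\tag{6}$$

We use the Thompson metric $d(P,P')=\|\log(P^{-1/2}P'P^{-1/2})\|$, which is equivalent to the norm distance on regular matrices. Join two regular matrices at distance $\varrho$ by the path
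$$P(t)=P^{1/2}(P^{-1/2}P'P^{-1/2})^tP^{1/2},\qquad 0\le t\le1.$$
This path is regular and satisfies $\pm\dot P(t)\preceq\varrho P(t)$.

Along any path, $\dot T_P=-T_PE\dot PT_P$. So if $\pm\dot P\preceq Y$ with $Y$ block diagonal, then $\pm\frac{d}{dt}\Phi(P)\preceq\mathcal L_P(Y)$. Applying this twice and using (6), we obtain at $P=P(t)$
$$\pm\tfrac d{dt}\Phi(P)\preceq\varrho\,(\Phi(P)-P_0),$$
$$\pm\tfrac d{dt}\Phi^2(P)\preceq\varrho\,\big(\Phi^2(P)-P_0-\mathcal L_{\Phi(P)}(P_0)\big)\preceq(1-c)\varrho\,\Phi^2(P),$$
where $\Phi^2=\Phi\circ\Phi$. Integrating the logarithmic derivative of each quadratic form shows that $\Phi$ is non-expansive and that $\Phi^2$ contracts by the factor $1-c$. This proves uniqueness. It also gives
$$d(P,\bar P)\le2d(P,\Phi(P))+(1-c)d(P,\bar P),$$
which is part 2.

**The linear equation.** By (5) and (6), $\mathcal L(\bar P)=\bar P-P_0$ and $\mathcal L^2(\bar P)\preceq(1-c)\bar P$. Since $\mathcal L$ preserves order and $\bar P$ is regular, the series $\sum_k\mathcal L^k$ converges geometrically. Substituting $Q=\bar TY'\bar T$ turns (2) into $(1-\mathcal L)Y'=Y$.

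With $\mathcal T(Y)=\bar TY\bar T$, we thus have $\mathcal Q=\sum_k\mathcal T(\mathcal S\mathcal T)^k$, which is self-adjoint and preserves order. The last two identities follow from $\mathcal L(\bar P)=\bar P-P_0$ and (5). ∎

### A.2 Truncation and invertibility

Let $\ell=n^{1/4+1/\psi}$. For each entry $z$, let $\mathcal E$ be the union of $\{|z|>\ell\}$ and an independent event of probability $\ell^{-\psi}$. Then $\mathbb P(\mathcal E)\asymp\ell^{-\psi}$, and Jensen's inequality gives $\mathbb E[z^2\mid\mathcal E]\le C\ell^2$. On $\mathcal E$, replace $z$ by $\mathbb E[z\mid\mathcal E]\pm\operatorname{Var}(z\mid\mathcal E)^{1/2}$ with an independent fair sign.

This preserves the mean and variance exactly, and multiplies the fourth moment by at most $4$. The probability that any entry changes is at most $Cn^{1-\psi/4}$. We may therefore assume from now on that
$$|z_{ij}|\le C\ell\le C\sqrt n,\qquad \mathbb Ez_{ij}^4\le C.$$

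Let $N=X/\sqrt n-A$, with rows $\xi_i=\Sigma_i^{1/2}z_i/\sqrt n$, and let $H=H(P_0,A+N)$. We use two published results.

* **Spectrum universality** [16, Section 2.2.1]. Let $Y=Y_0+\sum_kY_k$ be a $d\times d$ self-adjoint matrix, where $Y_0$ is deterministic and the $Y_k$ are independent, centered and self-adjoint with $\|Y_k\|\le R$. Put $v^2=\|\mathbb E(Y-Y_0)^2\|$ and $v_*^2=\sup_{\|a\|=\|b\|=1}\mathbb E|\langle a,(Y-Y_0)b\rangle|^2$. Consider the Gaussian matrix with the same mean and covariance as $Y$. With probability at least $1-de^{-t}$, the two spectra are within Hausdorff distance $C(v_*t^{1/2}+R^{1/3}v^{2/3}t^{2/3}+Rt)$.
* **Shifted rectangular matrices** [17, Theorem 1, Gaussian case]. Fix $\gamma>1$. Let $Z$ be an $m\times m'$ standard Gaussian matrix with $m\ge\gamma m'$ and $m$ large. For every deterministic $B$, we have $\mathbb P(s_{\min}(Z+B)\le c_\gamma\sqrt m)\le e^{-c_\gamma m}$.

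**Lemma 2.** *There is an overwhelming event $\Omega$ on which $\|N\|\le C$, $s_{\min}(A+N)\ge c$ and $\|H^{-1}\|\le C$. If $n>p$, the bound on $s_{\min}$ also holds on $\Omega$ after deleting any one row.*

*Proof.* The singular value decomposition gives
$$\operatorname{dist}(0,\operatorname{spec}H)=\min\Big\{1,\tfrac12\Big(\sqrt{1+4s_{\min}(A+N)^2}-1\Big)\Big\}.\tag{7}$$

Suppose first that the data are Gaussian. For unit vectors $a,b$, the variable $a^\top Nb$ has variance at most $C/n$, so a net argument bounds $\|N\|$. In distribution, $N$ is the sum of $\sqrt{\tau/n}\,Z$ and an independent Gaussian matrix. Conditioning on the latter and applying [17], transposed if $n<p$, gives $s_{\min}(A+N)\ge c$.

In general, apply [16] to $H$ and to $H(0,N)$, with one summand for each $z_{ij}$. Here $v\le C$, $v_*\le Cn^{-1/2}$ and $R\le Cn^{1/\psi-1/4}$. For $t=\log^2n$, the Hausdorff distance tends to zero, and (7) transfers the Gaussian bounds. For the last claim, repeat the argument with $n-1$ rows and take a union bound. ∎

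Let $T=H^{-1}$ on $\Omega$, and $T=0$ elsewhere. Its first diagonal block is negative semidefinite and its second is positive semidefinite. On $\Omega$, the first is minus a projection of rank $n-p$ if $n>p$, and the second is $\Pi$ if $n<p$.

The normal equations show that $\hat\beta-\beta$ is the second block of $T(\varepsilon/\sqrt n,\,-\mathbf 1_{n<p}\beta)$. Therefore, on $\Omega$,
$$V_X=\frac{\sigma^2}n\operatorname{Tr}(STI_nT),\qquad B_X=\mathbf 1_{n<p}\,\beta^\top TST\beta.\tag{8}$$

### A.3 A two-resolvent estimate

Theorems 1 and 2 will both follow from the next statement.

**Proposition 3.** *Let $b$ be a deterministic vector, $Y$ a deterministic symmetric matrix, and $Q_0=\bar TY\bar T$. Then*
$$\mathbb E\big|b^\top TYTb-b^\top\mathcal Q(Y)b\big|\mathbf 1_\Omega\le C\Big(\frac{\|\bar Tb\|\,\|Q_0b\|}{\sqrt n}+\frac{\|\bar Tb\|^2\|Q_0\|_F}{n}\Big).$$

**Reference matrices.** Call
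$$P=P_0+\operatorname{diag}(\delta_i)\oplus\frac1n\sum_ik_i\Sigma_i,\qquad \delta_i,k_i\ge0,$$
*admissible* if, for all $i$,
$$\big|\delta_i-\tfrac1n\mathbb E\operatorname{Tr}(\Sigma_iT)\big|+\big|k_i+\mathbb ET_{ii}\big|\le Cn^{-1/2}.$$
Let $\tilde P$ be the choice for which both differences vanish. By the description of the blocks of $T$ above, admissible matrices are regular. Fix an admissible $P$ and write $H_P=H(P,A)$.

**Removing the noise of one sample.** Define
$$U_i=[e_i,\ \xi_i],\qquad \Lambda_i=\begin{bmatrix}\delta_i&1\\1&0\end{bmatrix},\qquad H_i=H-U_i\Lambda_iU_i^\top,\qquad T_i=H_i^{-1}.$$
Then $H_i$ is independent of $z_i$, and
$$H-H_P=\sum_i\big(U_i\Lambda_iU_i^\top-k_i\Sigma_i/n\big).\tag{9}$$

We check that $\|T_i\|\le C$ on $\Omega$. Let $N_i$ be $N$ with row $i$ set to zero, let $X'=A+N_i$, and let $-D'$ be the first diagonal block of $H_i$.

* Suppose $n>p$. Then $D'$ is regular, and Lemma 2 gives $G'=(X'^\top D'^{-1}X')^{-1}\preceq CI$. This is the second diagonal block of $T_i$. The off-diagonal block $B'$ satisfies $B'^\top D'B'=G'$, and the first diagonal block lies between $-D'^{-1}$ and $0$.
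* Suppose $n<p$. Then $D'=\delta_ie_ie_i^\top$ with $\delta_i\ge c$. For every $b\in\mathbb R^n$, we have $\|X'^\top b\|+C|b_i|\ge\|(A+N)^\top b\|\ge c\|b\|$. Hence $G'=(D'+X'X'^\top)^{-1}\preceq CI$. The blocks of $T_i$ are $-G'$, $G'X'$ and $I-X'^\top G'X'$, and all are bounded.

Let $\Omega_i\supseteq\Omega$ be the event $\{\|T_i\|\le C,\ \|N_i\|\le C\}$. It is independent of $z_i$, and we set $T_i=0$ outside it. Define
$$J=I-(H-H_P)T,\qquad M=-J(H-H_P),$$
and define $J_i,M_i$ in the same way from $H_i,T_i$. Because $A$ cancels in (9), these matrices are bounded on $\Omega$ and $\Omega_i$ respectively. On $\Omega$,
$$J=H_PT=I+MT_P,\qquad M=H_PTH_P-H_P,\qquad T=J^\top T_P=T_P+T_PMT_P,\tag{10}$$
and the same identities hold with the index $i$.

**Convention.** Below, identities and pointwise bounds are asserted on the intersection of the overwhelming events introduced. Outside it, $N,T,J,M$ and their indexed versions are bounded by a fixed power of $n$, uniformly in $A$. Each moment estimate is homogeneous in its deterministic test vectors and matrices. After normalizing these, the exceptional event contributes $O(n^{-m})$ for every $m$, and we omit it.

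**Rank-two identities.** Put
$$\kappa_i=-(T_i)_{ii},\qquad \rho_i=e_i^\top T_i\xi_i,\qquad \omega_i=\xi_i^\top T_i\xi_i-\delta_i,\qquad \bar\omega_i=\mathbb E_i\omega_i,\qquad \eta_i=|\rho_i|+|\omega_i|.$$
Woodbury's formula gives
$$T=T_i-T_iU_i\Theta_iU_i^\top T_i,\qquad M=M_i-J_iU_i\Theta_iU_i^\top J_i^\top,\qquad \Lambda_iU_i^\top T=\Theta_iU_i^\top T_i,\tag{11}$$
where
$$\Theta_i=\begin{bmatrix}-\kappa_i&1+\rho_i\\1+\rho_i&\omega_i\end{bmatrix}^{-1}=\Lambda_i-\Lambda_iU_i^\top TU_i\Lambda_i.$$
The second expression shows that $\|\Theta_i\|\le C$ and $(\Theta_i)_{22}=-T_{ii}$. The resolvent identity applied to the first expression then gives
$$\|\Theta_i-\Theta_i^0\|\le C\eta_i,\qquad \Theta_i^0=\begin{bmatrix}0&1\\1&\kappa_i\end{bmatrix}.\tag{12}$$

Moreover, $J_iU_i=JU_i(I+\Lambda_iU_i^\top T_iU_i)$ and $\sum_iU_iU_i^\top=I_n\oplus N^\top N\preceq CI$. So for every matrix $Y$, possibly random or rectangular,
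$$\sum_i\big(\|YJ_iU_i\|_F^2+\|YU_i\|_F^2\big)\le C\|Y\|_F^2.\tag{13}$$

**Moment bounds.** Let $b$ and $Y$ be independent of $z_i$, and let $q=\xi_i^\top Y\xi_i-\operatorname{Tr}(\Sigma_iY)/n$. Then
$$\mathbb E_i(b^\top\xi_i)^4\le\frac{C\|b\|^4}{n^2},\qquad \mathbb E_iq^2\le\frac{C\|Y\|_F^2}{n^2},\qquad \mathbb E_i\,q^2(b^\top\xi_i)^2\le\frac{C\|Y\|^2\|b\|^2}{n^2}.\tag{14}$$
The first two bounds follow by expansion. For the third, absorb $\Sigma_i^{1/2}$ into $Y$ and $b$. The off-diagonal part of $q$ has $L^4$ norm at most $C\|Y\|_F/n$ by Burkholder's inequality, so Cauchy–Schwarz handles it. By expansion, the diagonal part contributes at most
$$Cn^{-3}\Big(\|Y\|_F^2\|b\|^2+\sum_jY_{jj}^2b_j^2\,\mathbb Ez_{ij}^6\Big),$$
and $\mathbb Ez_{ij}^6\le Cn$. This proves (14). In particular, $\mathbb E_i\eta_i^2\le C(n^{-1}+\bar\omega_i^2)$.

We also use a form of the Efron–Stein inequality. Suppose that $f-f_i=p_i+r_i$, with $f_i$ independent of $z_i$. The $i$-th martingale difference of $f$ equals that of $p_i+r_i$, so
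$$\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2,\qquad \mathbb E|f-\mathbb Ef|\le\Big(\sum_i\mathbb Ep_i^2\Big)^{1/2}+2\sum_i\mathbb E|r_i|.\tag{15}$$

**Lemma 3.** *For admissible $P$ and deterministic $Y$,*
$$\operatorname{Var}\operatorname{Tr}(YM)\le C\|Y\|_F^2/n,\qquad \|\mathbb EM\|\le Cn^{-1/2}.$$
*Moreover, $\bar P$ is admissible.*

*Proof.* **The variance.** Since $M$ is symmetric, we may take $Y$ symmetric. Let $Y_i=J_i^\top YJ_i$, $f=\operatorname{Tr}(YM)$ and
$$f_i=\operatorname{Tr}(YM_i)-\operatorname{Tr}\big(\Theta_i^0\,\mathbb E_i[U_i^\top Y_iU_i]\big).$$
By (11) and (12),
$$|f-f_i|\le C\big\|U_i^\top Y_iU_i-\mathbb E_i[U_i^\top Y_iU_i]\big\|+C\eta_i\big\|\mathbb E_i[U_i^\top Y_iU_i]\big\|.$$
The matrix $\mathbb E_i[U_i^\top Y_iU_i]$ is diagonal, with entries $(Y_i)_{ii}$ and $\operatorname{Tr}(\Sigma_iY_i)/n$. Thus (14) gives
$$\mathbb E_i(f-f_i)^2\le C\big(n^{-1}+\bar\omega_i^2\big)\big(\|YJ_ie_i\|^2+\|Y\|_F^2/n\big).\tag{16}$$

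We first use this to control $\bar\omega_j$. Take $Y=T_P\Sigma_jT_P$, so that $f$ equals $\operatorname{Tr}(\Sigma_jT)$ up to a constant. The matrix $T-T_j$ is bounded and has rank at most two. Together with admissibility, this gives
$$|\bar\omega_j|\le|f-\mathbb Ef|/n+Cn^{-1/2}.$$
Since $|f-f_i|\le C$, Burkholder's inequality yields $\|\bar\omega_j\|_{L^m}\le C_mn^{-1/2}$ for all $j$ and $m$.

By (16), the predictable quadratic variation of the Doob martingale of $f$ is then bounded in every $L^m$. The Burkholder–Rosenthal inequality improves the estimate to $\|f-\mathbb Ef\|_{L^m}\le C_mn^{1/m}$. Hence $|\bar\omega_j|\le Cn^{-1/2}$ with overwhelming probability. This condition does not involve $z_j$, and we add it to the definition of $\Omega_j$.

The variance bound now follows by summing (16) with (13). Taking $Y=T_Pe_ie_i^\top T_P$, and using $|\kappa_i+T_{ii}|\le C\eta_i$ from (12), we also get
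$$\mathbb E(\kappa_i-k_i)^2\le C/n.\tag{17}$$

**The expectation.** Fix a unit vector $v$ and put
$$u=J^\top v,\qquad g=-Mv=(H-H_P)u,\qquad u^{(i)}=J_i^\top v,\qquad g^{(i)}=-M_iv.$$
Define
$$(a_i,\zeta_i)^\top=U_i^\top u^{(i)},\qquad \hat a_i=a_i+\kappa_i\zeta_i,\qquad w_i^2=a_i^2+1/n,\qquad h_i=U_i\Lambda_iU_i^\top u.$$
By (11),
$$u-u^{(i)}=-T_ih_i,\qquad g-g^{(i)}=J_ih_i,\qquad h_i=h_i^0+U_i\nu_i,\qquad e_i^\top u=\hat a_i+(\nu_i)_2,\tag{18}$$
where $h_i^0=\zeta_ie_i+\hat a_i\xi_i$ and $\nu_i=(\Theta_i-\Theta_i^0)(a_i,\zeta_i)^\top$.

The weight $w_i$ is independent of $z_i$. Using (13) with $Y=v^\top$, and then (12) and (14), we obtain
$$\sum_i\big(w_i^2+\hat a_i^2+\|h_i\|^2\big)\le C,\qquad \mathbb E_i\zeta_i^4\le\frac C{n^2},\qquad \mathbb E_i\hat a_i^4\le Cw_i^4,\qquad \mathbb E_i\|\nu_i\|^2\le\frac{Cw_i^2}n.\tag{19}$$
For $Y$ independent of $z_i$, apply (14), (19) and Cauchy–Schwarz to each row of $Y$. This gives
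$$\mathbb E_i\big(\|Yh_i\|^2+\|Yh_i^0\|^2\big)\le\frac Cn\big(\|Ye_i\|^2+w_i^2\|Y\|_F^2\big).\tag{20}$$
For deterministic $Y$, summing with (13) yields
$$\sum_i\mathbb E\big(\|YJ_ih_i\|^2+\|YJ_ih_i^0\|^2+\|Yh_i^0\|^2\big)\le C\|Y\|_F^2/n.\tag{21}$$

Let $\tilde h_i=h_i^0-\kappa_i\Sigma_iu^{(i)}/n$, so that $\mathbb E_i\tilde h_i=0$. By (9),
$$g=\sum_i\tilde h_i+g',\qquad g'=\sum_iU_i\nu_i+\frac1n\sum_i\Sigma_i\big(\kappa_iu^{(i)}-k_iu\big).\tag{22}$$
Using $\sum_iU_iU_i^\top\preceq CI$ and (17)–(19), we find
$$\mathbb E\|g'\|^2\le C\sum_i\mathbb E\|\nu_i\|^2+\frac Cn\sum_i\mathbb E\big[(\kappa_i-k_i)^2+\|h_i\|^2\big]\le\frac Cn.\tag{23}$$
Since $\mathbb Eg=\mathbb Eg'$ and $v$ is arbitrary, $\|\mathbb EM\|\le Cn^{-1/2}$.

**Admissibility of $\bar P$.** Apply this with $P=\tilde P$. By (10), $\|\mathbb ET-T_{\tilde P}\|\le Cn^{-1/2}$, and (4) gives $\|\Phi(\tilde P)-\tilde P\|\le Cn^{-1/2}$. Lemma 1 then gives $\|\tilde P-\bar P\|\le Cn^{-1/2}$. By the resolvent identity, $\|\mathbb ET-\bar T\|\le Cn^{-1/2}$. The coefficients of $\bar P$ are $\delta_i=\operatorname{Tr}(\Sigma_i\bar T)/n$ and $k_i=-\bar T_{ii}$, so $\bar P$ is admissible. ∎

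From now on, $P=\bar P$. For deterministic $b$ and unit $v$, Lemma 3, (18) and (21) imply
$$\mathbb E(b^\top Mv)^2+\mathbb E(b^\top M_iv)^2\le C\|b\|^2/n.\tag{24}$$

**Lemma 4.** *Let $u,g$ be as above, let $Q$ be deterministic and symmetric, and put $\varphi=\|Q\|_F/n$. Then*
$$\mathbb E\big|g^\top Qg-\mathbb E\,g^\top Qg\big|\le C\varphi,\qquad \big|\mathbb E\,g^\top Qg-\mathbb E\,u^\top\mathcal S(Q)u\big|\le C\varphi.$$

*Proof.* Summing (24) over the rows of $Q$ gives $\mathbb E\|Qg\|^2\le Cn\varphi^2$.

Let $Y_i$ denote either of the families $J_i^\top QJ_i$ and $QJ_i$, and let $t_i=\operatorname{Tr}(\Sigma_iY_i)/n$. Then $|t_i|\le C\sqrt n\,\varphi$. By (13), $\sum_i(\|Y_ie_i\|^2+\|Y_i^\top e_i\|^2)\le C\|Q\|_F^2$. We claim that
$$\sum_i\mathbb E\big|h_i^\top Y_ih_i-\zeta_i^2(Y_i)_{ii}-\hat a_i^2t_i\big|\le C\varphi.\tag{25}$$
Replacing $h_i$ by $h_i^0$ costs at most $C\varphi$, by Cauchy–Schwarz, (19) and (21). By (14) and (19), the remaining terms satisfy
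$$\mathbb E_i\big|\zeta_i\hat a_i\,\xi_i^\top(Y_i+Y_i^\top)e_i\big|\le\frac{Cw_i}n\|(Y_i+Y_i^\top)e_i\|,\qquad \mathbb E_i\,\hat a_i^2\big|\xi_i^\top Y_i\xi_i-t_i\big|\le Cw_i^2\varphi.$$
Both bounds sum to at most $C\varphi$, which proves (25).

**Concentration.** Take $Y_i=J_i^\top QJ_i$, $f=g^\top Qg$ and $f_i=g^{(i)\top}Qg^{(i)}+a_i^2t_i$. By (18) and (25), $f-f_i=p_i+r_i$ with $\sum_i\mathbb E|r_i|\le C\varphi$ and
$$p_i=2g^{(i)\top}QJ_ih_i+\zeta_i^2(Y_i)_{ii}+(\hat a_i^2-a_i^2)t_i.$$
The last two terms have conditional second moments at most $C(Y_i)_{ii}^2/n^2$ and $Cw_i^2t_i^2/n$. These sum to at most $C\varphi^2$.

For the first term, use (20), substitute $g^{(i)}=g-J_ih_i$, and apply (13) with $Y=g^\top Q$:
$$\begin{aligned}\sum_i\mathbb E\big(g^{(i)\top}QJ_ih_i\big)^2&\le\frac Cn\sum_i\mathbb E\Big[\big(g^{(i)\top}QJ_ie_i\big)^2+w_i^2\|Qg^{(i)}\|^2\Big]\\&\le\frac Cn\Big(\mathbb E\|Qg\|^2+\sum_i\mathbb E\|QJ_ih_i\|^2\Big)\le C\varphi^2.\end{aligned}$$
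The first assertion now follows from (15).

**Expectation.** Insert (22) into the left factor of $g^\top Qg$. By (23), $|\mathbb E\,g'^\top Qg|\le C\varphi$. Also, $\mathbb E\,\tilde h_i^\top Qg^{(i)}=0$ and $\sum_i\mathbb E\|\tilde h_i-h_i\|^2\le C/n$. Using (21), and then (25) with $Y_i=QJ_i$, we get
$$\mathbb E\,g^\top Qg=\sum_i\mathbb E\,h_i^\top QJ_ih_i+O(\varphi)=\sum_i\mathbb E\Big[\frac{u^{(i)\top}\Sigma_iu^{(i)}}n(QJ_i)_{ii}+\hat a_i^2t_i\Big]+O(\varphi).$$
We compare this with
$$u^\top\mathcal S(Q)u=\sum_i\Big[\frac{u^\top\Sigma_iu}nQ_{ii}+(e_i^\top u)^2\,\frac{\operatorname{Tr}(\Sigma_iQ)}n\Big]$$
through four replacements.

1. We have $(QJ_i)_{ii}-Q_{ii}=(Qe_i)^\top M_i\bar Te_i$. By (24), replacing $(QJ_i)_{ii}$ by $Q_{ii}$ costs at most $Cn^{-3/2}\sum_i\|Qe_i\|\le C\varphi$.

2. By (18) and (19), replacing $u^{(i)}$ by $u$ costs at most $Cn^{-1}\mathbb E\sum_i|Q_{ii}|\,\|h_i\|\le C\varphi$.

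3. The matrix $M-M_i$ is bounded and has rank at most two, so
$$t_i-\operatorname{Tr}(\Sigma_iQ)/n=\operatorname{Tr}(\bar T\Sigma_iQM)/n+O(\varphi).$$
By Lemma 3, the trace term on the right has mean $O(\|Q\|_*n^{-3/2})=O(\varphi)$ and variance $O(\varphi^2/n)$. Its largest absolute value over $i\le n$ therefore has $L^2$ norm $O(\varphi)$. Since $\sum_i\hat a_i^2\le C$, replacing $t_i$ by $\operatorname{Tr}(\Sigma_iQ)/n$ costs at most $C\varphi$.

4. By (18) and (19), $\mathbb E\sum_i|\hat a_i^2-(e_i^\top u)^2|\le Cn^{-1/2}$. Since $|\operatorname{Tr}(\Sigma_iQ)|/n\le C\sqrt n\,\varphi$, replacing $\hat a_i$ by $e_i^\top u$ costs at most $C\varphi$. ∎

**Proof of Proposition 3.** By scaling, assume that $v=\bar Tb$ is a unit vector. Then $u=Tb=\bar T(b-g)$, so $u^\top Yu=(b-g)^\top Q_0(b-g)$. By (24) and Lemma 4,
$$\mathbb E\big|u^\top Yu-\mathbb E\,u^\top Yu\big|\le C\big(\|Q_0b\|/\sqrt n+\|Q_0\|_F/n\big).$$

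Now let $Q=\mathcal Q(Y)$. Equation (2) gives the exact identity
$$u^\top Yu=b^\top Qb-2b^\top Qg+\big(g^\top Qg-u^\top\mathcal S(Q)u\big).$$
Lemmas 3 and 4 therefore yield
$$\big|\mathbb E\,u^\top Yu-b^\top Qb\big|\le C\big(\|Qb\|/\sqrt n+\|Q\|_F/n\big).$$

Finally, $Q-Q_0=\bar TZ\bar T$ with $Z=(1-\mathcal L)^{-1}\mathcal S(Q_0)$. By (4) and Lemma 1, $\|Z\|\le C\|Q_0\|_F/\sqrt n$. Thus $\|Q\|_F\le C\|Q_0\|_F$ and $\|Qb\|\le\|Q_0b\|+C\|Q_0\|_F/\sqrt n$, which completes the proof. ∎

### A.4 Proofs of Theorems 1 and 2

**The variance.** Write $S=\sum_js_js_j^\top$, and apply Proposition 3 with $Y=I_n$ and $b=s_j$. Here $\|Q_0s_j\|\le C\|\bar Ts_j\|$ and $\|Q_0\|_F\le C\sqrt n$. By (5), $\sum_j\|\bar Ts_j\|^2\le C\operatorname{Tr}(SG)$. Hence (8) gives
$$\mathbb E\Big|V_X-\frac{\sigma^2}n\operatorname{Tr}[S\mathcal Q(I_n)]\Big|\mathbf 1_\Omega\le C\sigma^2n^{-3/2}\operatorname{Tr}(SG).$$
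If $n>p$, then $B_X=0$ on $\Omega$ and $\mathcal Q(I_n)=\Gamma(\bar P)$. Markov's inequality proves Theorem 1. If $n<p$, self-adjointness of $\mathcal Q$ gives the variance claim of Theorem 2.

**The bias.** Let $n<p$, and apply Proposition 3 with $Y=S$ and $b=\beta$. The non-zero eigenvalues of $Q_0=\bar TS\bar T$ are those of $S^{1/2}\bar T^2S^{1/2}\preceq CS^{1/2}GS^{1/2}$. So $\|Q_0\|\le C\|\tilde S\|$ and $\|Q_0\|_F\le C\|\tilde S\|_F$.

Lemma 1 and $S\succeq\tau I_p$ give
$$\|\bar T\beta\|^2\le C\beta^\top G\beta=C\beta^\top\mathcal Q(I_p)\beta\le C\mathcal B,\qquad \|Q_0\beta\|^2\le\|Q_0\|\,\beta^\top Q_0\beta\le C\|\tilde S\|\,\mathcal B.$$
Substituting these bounds into Proposition 3 proves the bias claim.

**The case $S=S_t$.** Let $S^\mu=n_t^{-1}\sum_{i\le n_t}\mu_i\mu_i^\top$, which has rank $K\le n_t$. Since $\bar P$ is regular,
$$S^\mu\preceq\frac n{n_t}A^\top A\preceq\frac{Cn}{n_t}G^{-1},\qquad\text{and hence}\qquad \operatorname{Tr}(S^\mu G)\le\frac{CnK}{n_t}.\tag{26}$$
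The matrices $G$ and $S_t-S^\mu$ are bounded. Thus $\|\tilde S\|\le Cn/n_t$ and $\operatorname{Tr}\tilde S\le Cn$, which imply $\|\tilde S\|_F\le Cn/\sqrt{n_t}$. This gives the stated rates. ∎

### A.5 Proofs of Theorem 3 and Corollary 3

Let $S^\circ=S_t-S^\mu$. Let $T'=H(P_0,N)^{-1}$, and let $R'$ be the risk of the centered design with test matrix $S^\circ$. By Theorems 1 and 2,
$$R'=\mathcal R^\circ+O_P\big((\sigma^2+\mathbf 1_{n<p}\|\beta\|^2)n^{-1/2}\big).$$
On the events of Lemma 2 for both designs, $T-T'$ is bounded and has rank at most $2r$. By (10), (5) and (26), $\operatorname{Tr}(TS^\mu T)\le CnK/n_t$. Therefore $Y=TS_tT-T'S^\circ T'$ satisfies $\|Y\|_*\le C(r+nK/n_t)$.

By (8),
$$R_X-R'=\frac{\sigma^2}n\operatorname{Tr}(I_nY)+\mathbf 1_{n<p}\,\beta^\top Y\beta.$$
For $\beta$ uniform on a sphere, $\mathbb E_\beta|\beta^\top Y\beta|\le\|\beta\|^2\|Y\|_*/p$. This proves Theorem 3.

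For Corollary 3, the centered solution has $W=n^{-1}\sum_ik_i\Sigma_i$, with $k_i\ge0$ and $\sum_ik_i=n-p$ by Lemma 1. Hence $\operatorname{Tr}(\Sigma_t^{-1}W)\le p(n-p)/n$. By Cauchy–Schwarz,
$$\mathcal R^\circ=\frac{\sigma^2}n\operatorname{Tr}(\Sigma_tW^{-1})\ge\frac{\sigma^2p^2}{n\operatorname{Tr}(\Sigma_t^{-1}W)}\ge\frac{\sigma^2p}{n-p},$$
with equality when all $\Sigma_i=\Sigma_t$. Theorem 3 concludes the proof. ∎

### A.6 Proofs of Corollaries 1 and 2

Let $P^\circ=D^\circ\oplus W^\circ$ solve (1) with $A=0$, and write $d_i$ for the entries of $D^\circ$. In the two-source model, $\Gamma(P^\circ)-(P^\circ)^{-1}$ is bounded and has rank at most four. By (4), $\|\Phi(P^\circ)-P^\circ\|\le C/n$. Lemma 1 then gives
$$\|\bar P-P^\circ\|\le C/n.\tag{27}$$

**Corollary 1.** The centered equation reads $d_i=1+\operatorname{Tr}(\Sigma_i(W^\circ)^{-1})/n$ and $W^\circ=n^{-1}\sum_i\Sigma_i/d_i$. This is the system for $\alpha_1,\alpha_2$, with $W^\circ=W$.

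The matrix $W+A^\top D^{-1}A$ is increasing in $W$ and decreasing in $D$. So (27) places $G$, in the positive semidefinite order, between the two matrices
$$(1\pm C/n)\big(W+\alpha_1\mu_s\mu_s^\top+\alpha_2\mu_t\mu_t^\top\big)^{-1}.$$
The inverse in this display differs from $W^{-1}$ by a bounded matrix of rank at most two. Thus $\operatorname{Tr}(\Sigma_tG)/n=\delta+O(1/n)$, where $\delta\asymp1$. The Sherman–Morrison formula gives
$$\frac1n\mu_t^\top G\mu_t=\big(1+O(1/n)\big)\frac{\Delta}{1+n\alpha_2\Delta},\qquad n\alpha_2=\frac{n_t}{1+\delta}.$$
Now apply Theorem 1. ∎

**Corollary 2.** Let $T^\circ=H(P^\circ,0)^{-1}$. Let $\mathcal L^\circ$ be the centered version of $\mathcal L$, let $Q^\circ$ be the centered version of $\mathcal Q(\Sigma_t)$, and put $Z^\circ=\mathcal S(Q^\circ)$.

The centered equations (1) and (2) are equivalent to (3) under the identifications
$$W^\circ=(G^\circ)^{-1},\qquad d_i=\tfrac1n\operatorname{Tr}(\Sigma_iG^\circ),\qquad b_3=\tfrac1n\sum_{i>n_t}Q^\circ_{ii},\qquad b_4=\tfrac1n\sum_{i\le n_t}Q^\circ_{ii}.$$
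Indeed, $Q^\circ$ is block diagonal with second block $F$, and $Q^\circ_{ii}=Z^\circ_{ii}/d_i^2$ with $Z^\circ_{ii}=\operatorname{Tr}(\Sigma_iF)/n$. The second block of $Z^\circ$ is $b_3\Sigma_s+b_4\Sigma_t$.

Let $T_*=H(P^\circ,A)^{-1}$. By (27), $\|\bar T-T_*\|\le C/n$. Since $T_*-T^\circ$ is bounded and has rank at most four, $\|\bar T-T^\circ\|_*\le C$. Also, $\|\bar T\mu_t\|^2\le Cn/n_t$ by (5) and (26). The matrix $Z=\mathcal S(\mathcal Q(S_t))$ satisfies
$$(1-\mathcal L)(Z-Z^\circ)=\mathcal L(\mu_t\mu_t^\top)+(\mathcal L-\mathcal L^\circ)(\Sigma_t+Z^\circ).$$
So (4) and Lemma 1 give $\|Z-Z^\circ\|\le C/n_t$. Since $\mathcal Q(S_t)=\bar T(S_t+Z)\bar T$, it follows that $\|\mathcal Q(S_t)-Q^\circ\|_*\le Cn/n_t$. Therefore $\mathcal V=\sigma^2(b_3+b_4)+O(\sigma^2/n_t)$.

For the bias, note that $T_*\beta=\big((D^\circ)^{-1}AG_*\beta,\ G_*\beta\big)$. Hence
$$\mathcal B_*:=\|T_*\beta\|^2_{S_t+Z^\circ}=\beta^\top G_*\big(b_3S_s+(1+b_4)S_t\big)G_*\beta,\qquad\text{whereas}\qquad \mathcal B=\|\bar T\beta\|^2_{S_t+Z}.$$
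The identity $T_*-\bar T=\bar TE(\bar P-P^\circ)T_*$ gives
$$\|(T_*-\bar T)\beta\|_{S_t+Z}\le C\sqrt{n/n_t}\;n^{-1}\|T_*\beta\|\le C\|T_*\beta\|/n_t.$$
Finally, $\Sigma_t+Z^\circ=(1-\mathcal L^\circ)^{-1}\Sigma_t\succeq\tau P^\circ$, so $\|T_*\beta\|^2\le C\mathcal B_*$. Together with the bound on $Z-Z^\circ$, this yields $|\mathcal B-\mathcal B_*|\le C\mathcal B_*/n_t$. Now apply Theorem 2. ∎

In the example after Corollary 2, the solution of (3) is $b_1=b_3=n_s/(p-n)$ and $b_2=b_4=n_t/(p-n)$. Thus $\mathcal B_*=\beta^\top G_*\beta+(\mu_t^\top G_*\beta)^2$. There, $\beta$ is an eigenvector of $G_*$ orthogonal to $\mu_t$, which gives the stated value.

### A.7 Proofs of Propositions 1 and 2

**Proposition 1.** For $\Sigma_i=I$, Lemma 1 gives $W=(1-p/n)I$ and $D=dI$, where $d=1+\operatorname{Tr}G/n$ is bounded. With mean matrix $LA$, we have $G=(W+L^2A^\top A/d)^{-1}$. Let $L\to\infty$, and let $\Pi_A$ project onto the column space of $A$. Then
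$$d\to1+\frac{p-r}{n-p}=\frac{n-r}{n-p},\qquad L^2AGA^\top\to\frac{n-r}{n-p}\,\Pi_A.$$
Consequently,
$$1+\frac1n\operatorname{Tr}(S_tG)=d+\frac1{n_t}\sum_{i\le n_t}(L^2AGA^\top)_{ii}\to\frac{n-r}{n-p}\Big(1+\frac1{n_t}\sum_{i\le n_t}(\Pi_A)_{ii}\Big).$$
The column space of $A$ is spanned by the indicators of the groups of samples that share a mean. For matched means, $r=K$ and $(\Pi_A)_{ii}=K/n$. For shifted means, $r=2K$ and $(\Pi_A)_{ii}=K/n_t$ for $i\le n_t$. ∎

**Proposition 2.** For $n>p$, take $A=0$ and let $S$ be a rank-one projection. Then $R_X$ has the law of $\sigma^2/\chi^2_{n-p+1}$, whose relative fluctuations are of order $n^{-1/2}$.

For $n<p$, take orthonormal vectors $v_1,\dots,v_{n_t}$ and a non-zero $\beta$ orthogonal to them. Let $\mu_i=Lv_i$ for real samples and $\mu_i=0$ for synthetic ones. Since $x_i^\top\Pi=0$,
$$B_X=\|\Pi\beta\|^2+\frac1{n_t}\sum_{i\le n_t}(z_i^\top\Pi\beta)^2.$$
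Divide the real rows by $L$, which does not change $\Pi$, and let $L\to\infty$ at fixed $n$. The limiting matrix has full row rank almost surely. Hence $\Pi$ converges to the projection $\Pi_\infty$ onto the orthogonal complement of the $v_i$ and the synthetic rows.

The vector $\theta=\Pi_\infty\beta$ is almost surely non-zero, and it is independent of the real samples. Thus $B_X$ converges to
$$\|\theta\|^2\big(1+\chi^2_{n_t}/n_t\big),$$
where the two factors are independent. The second factor has a continuous law, and its standardization is asymptotically normal. So, conditionally on $\theta$, the probability of lying within relative distance $\epsilon n_t^{-1/2}$ of any given number tends to zero as $\epsilon\to0$, uniformly in $n_t$. Choosing $L=L(n)$ large enough proves the claim. ∎
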